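# The Price of a Short Arborescence in the Matrix-Dilation Approach to Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

The sparse matrix-dilation approach builds an approximation of a robust semidefinite programming problem from a rectilinear Steiner arborescence. This paper asks how much accuracy is lost when the arborescence is made short. A sharp threshold is found for the maximization of the modulus of a binary form of degree $d$ on the unit square. An arborescence with $d^2/4+O(d)$ vertices is exactly as accurate as the full-size approximation and attains any fixed relative accuracy with $O(d)$ subregions. For fixed $\delta>0$, every arborescence with at most $(1/4-\delta)d^2$ vertices needs exponentially many subregions, however they are chosen, for all but an exponentially small fraction of the forms of modulus at most one. This includes the shortest arborescences, which have $O(d\log d)$ vertices. For general problems, the approximation is shown to depend only on the paths to the support, each taken up to reversal. This yields reductions of size that lose no accuracy.

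**Keywords:** robust semidefinite programming, matrix dilation, rectilinear Steiner arborescences, conservatism, noncommutative polynomials, integer-valued polynomials.

## 1. Introduction

In robust semidefinite programming (robust SDP), a linear matrix inequality (LMI) has to hold for every value of an uncertain parameter. When the dependence on the parameter is polynomial, the problem can be approximated by ordinary SDP problems, for example through sums of squares [16] or through matrix dilation combined with a division of the parameter region [11]. The size of these approximations limits their use.

Oishi and Isaka [12] reduced the size of the matrix-dilation approximation by connecting the exponents of the nonzero terms with a rectilinear Steiner arborescence. The size of their LMI is proportional to the number of vertices. They therefore recommended a short arborescence and, exact minimization being NP-hard [17], pointed to the heuristic of [14]. For each arborescence they bounded the error by a constant times the radius of the division. They also noted that the reduction may increase the error and that this effect had not been quantified [12, Remark 7].

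We ask whether an arborescence can be both short and accurate. The answer is negative for one of the simplest sparse supports, that of a homogeneous polynomial of degree $d$ in two parameters ranging over the unit square. Here the full-size problem uses $(d+1)^2$ vertices and a shortest arborescence uses $O(d\log d)$. We show that the number can be lowered to $d^2/4+O(d)$ at no cost. If it is lowered by any further fixed proportion, an exponential number of subregions becomes necessary. This holds for every such arborescence, for most polynomials, and for divisions adapted to the polynomial. To our knowledge, no relation of this kind between size and error has been obtained before.

We start from an exact description of the dilated LMI: it tests positivity of a noncommutative polynomial whose words are the paths of the arborescence. This is a variant, with a prescribed set of words, of the convex Positivstellensatz of Helton, Klep, and McCullough [7, 8], and we prove it by their method of separation and factorization. The test matrices form the minimal matrix convex set over the subregion [4]. In robust control, dual LMIs have been used to verify the exactness of a given relaxation [15, 5]. In operator theory, norm estimates are known for polynomials whose variables are kept in one fixed order [1, 10].

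Our lower bound has to cover every ordering that a short arborescence can produce. We show that a moderate error forces certain integer statistics of the paths to have vanishing high-order differences, an idea borrowed from Pólya's work on integer-valued entire functions [13]. An inequality for the region between neighboring paths then shows that the arborescence is large.

Section 2 recalls the approach and gives the noncommutative test. Section 3 compares arborescences for a general problem. Section 4 proves the threshold, Section 5 gives an example, and Section 6 concludes the paper.

All matrices are real. We write $\overline\sigma(B)$ for the largest singular value of $B$, $\|B\|_{\mathrm F}$ for its Frobenius norm, and $\operatorname{sym}B:=(B+B^{\mathrm T})/2$. The $i$th unit vector is $e_i$, and $\theta^\alpha:=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$. The forward difference of a sequence is $Dz(a):=z(a+1)-z(a)$. We use the inequalities of Markov and Bernstein [3]: a polynomial $g$ of degree at most $d$ with $|g|\le1$ on $[0,1]$ satisfies $|g'(t)|\le2d^2$ and $|g'(t)|\le d/\sqrt{t(1-t)}$ there.

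## 2. The matrix-dilation approach and a noncommutative test

Consider the problem

$$
P:\quad\text{minimize } c^{\mathrm T}x\quad\text{subject to } E(x)\succeq O,\quad F(x,\theta)=\sum_{\alpha\in S}F_\alpha(x)\theta^\alpha\succeq O\quad(\forall\theta\in\Theta).
$$

The matrices $E$ and $F_\alpha$ are symmetric and affine in $x$, and $F_\alpha$ is $m\times m$. The set $S\subset\mathbb Z_+^p$ is finite, and $\Theta\subset\mathbb R^p$ is a polytope with nonempty interior. Put $F_\alpha=O$ for $\alpha\notin S$ and $d_i:=\max_{\alpha\in S}\alpha_i$.

An *arborescence* $T=(V,A)$ is a finite directed tree in $\mathbb Z_+^p$, rooted at the origin, whose arcs have the form $(\beta,\beta+e_i)$. It is an arborescence *for $S$* if $S\subseteq V$. The construction of [12] uses three matrices with block rows indexed by $V$:

- $M(\theta)$ has the blocks $\theta^\alpha I_m$.
- $H(\theta)$ has one block column for each arc $(\beta,\beta+e_i)$. This column contains $-\theta_iI_m$ in row $\beta$, $I_m$ in row $\beta+e_i$, and zeros elsewhere. Thus $M(\theta)^{\mathrm T}H(\theta)=O$.
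- $G(x)$ has the blocks $G_{00}=2F_0$ and $G_{0\alpha}=G_{\alpha0}=F_\alpha$ for $\alpha\ne0$. Its other blocks vanish.

A *division* $\Delta=\{\Theta^{[j]}\}_{j=1}^J$ consists of convex polytopes with nonempty disjoint interiors whose union is $\Theta$. The approximate problem is

$$
\begin{aligned}
P_T(\Delta):\quad&\text{minimize } c^{\mathrm T}x\\
&\text{subject to } E(x)\succeq O,\quad G(x)+H(\theta)(W^{[j]})^{\mathrm T}+W^{[j]}H(\theta)^{\mathrm T}\succeq O\\
&\qquad\qquad\text{for every } j \text{ and every vertex }\theta\text{ of }\Theta^{[j]}.
\end{aligned}
$$

The set of $x$ that are feasible for some $\{W^{[j]}\}$ is its *projected feasible region*.

The path from the origin to $\alpha\in V$ is recorded by the word $w_\alpha$ listing the directions of its arcs. For a word $w=i_1\cdots i_t$, let $w^*:=i_t\cdots i_1$. For a tuple $X=(X_1,\dots,X_p)$ of symmetric matrices, let

$$w(X):=X_{i_t}\cdots X_{i_1},$$

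so that $w^*(X)=w(X)^{\mathrm T}$. The empty word gives $I$. For a convex polytope $\Omega$ with vertices $\theta^{(q)}$, let $\mathcal K(\Omega)$ be the set of tuples, of all sizes, of the form

$$X_i=\sum_q\theta_i^{(q)}P_q,\qquad P_q\succeq O,\qquad\sum_qP_q=I.$$

**Lemma 1.** *Let $T$ be an arborescence, $\Omega$ a convex polytope with nonempty interior, and $G=(G_{\alpha\beta})_{\alpha,\beta\in V}$ any symmetric block matrix. There exists $W$ with $G+H(\theta^{(q)})W^{\mathrm T}+WH(\theta^{(q)})^{\mathrm T}\succeq O$ for all $q$ if and only if*

$$\sum_{\alpha,\beta\in V}G_{\alpha\beta}\otimes w_\alpha(X)^{\mathrm T}w_\beta(X)\succeq O\qquad(\forall X\in\mathcal K(\Omega)).\tag{1}$$

*Proof.* Let $\mathcal L$ be the linear space of tuples $\big(H(\theta^{(q)})W^{\mathrm T}+WH(\theta^{(q)})^{\mathrm T}\big)_q$, and let $\mathcal C$ be the cone of tuples of positive semidefinite matrices.

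Suppose $(Z_q)\in\mathcal L\cap\mathcal C$. An interior point $\theta$ of $\Omega$ is a convex combination of the vertices with positive weights $\lambda_q$. Since $H$ is affine, $\sum_q\lambda_qM(\theta)^{\mathrm T}Z_qM(\theta)=O$. Hence $Z_qM(\theta)=O$ on an open set, and $Z_q=O$ because distinct monomials are linearly independent. Thus $\mathcal L\cap\mathcal C=\{0\}$, and $\mathcal L+\mathcal C$ is closed. By separation, $W$ exists if and only if $\sum_q\operatorname{tr}(GZ_q)\ge0$ whenever

$$Z_q\succeq O,\qquad\sum_qZ_qH(\theta^{(q)})=O.\tag{2}$$

Take a nonzero solution of (2) and factor $\sum_qZ_q=R^{\mathrm T}R$, where $R=(R_\alpha)_{\alpha\in V}$ has full row rank. Since $O\preceq Z_q\preceq R^{\mathrm T}R$, we have $Z_q=R^{\mathrm T}P_qR$ with $P_q\succeq O$ and $\sum_qP_q=I$. Let $X\in\mathcal K(\Omega)$ be the corresponding tuple. The equation in (2) says that $R_{\beta+e_i}=X_iR_\beta$ for every arc, that is, $R_\alpha=w_\alpha(X)R_0$. Conversely, these formulas produce a solution of (2) from any $X\in\mathcal K(\Omega)$ and any $R_0$. Finally, $\sum_q\operatorname{tr}(GZ_q)$ is the quadratic form of the matrix in (1) at the vector obtained by stacking the columns of $R_0$. □

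For the matrix $G(x)$ of $P_T(\Delta)$, condition (1) becomes

$$\sum_{\alpha\in S}F_\alpha(x)\otimes\operatorname{sym}w_\alpha(X)\succeq O\qquad(\forall X\in\mathcal K(\Omega)).\tag{3}$$

The next lemma supplies test matrices.

**Lemma 2.** *(a) If $\Omega$ contains $\theta\pm re_i$ for all $i$, where $r>0$, then $\mathcal K(\Omega)$ contains every symmetric tuple with $\overline\sigma(X_i-\theta_iI)\le r/p$ for all $i$.*

*(b) For each word $u$ of length $t$, there is a tuple $Y$ of symmetric matrices, indexed by $0,\dots,t$, with $\overline\sigma(Y_i)\le2$ and the following property. For words $v$ of length $t$, the $(t,0)$-element of $v(Y)$ is one if $v=u$ and zero otherwise.*

*Proof.* (a) Give the point $\theta\pm re_i$ the weight $[I\pm(p/r)(X_i-\theta_iI)]/(2p)$, and express these points as convex combinations of the vertices.

(b) Let $Y_i$ be the adjacency matrix of those edges $\{j-1,j\}$ for which the $j$th letter of $u$ is $i$. □

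## 3. Arborescences that give the same approximation

Condition (3) does not distinguish a word from its reverse. Geometrically, the path to $\alpha$ may be reflected in the point $\alpha/2$. In general this is the only freedom, and inequivalent arborescences are incomparable.

**Proposition 3.** *Let $T$ and $T'$ be arborescences for $S$, with words $w_\alpha$ and $w'_\alpha$. Fix $\Theta$ and $\Delta$.*

*(a) If $w'_\alpha\in\{w_\alpha,w_\alpha^*\}$ for all $\alpha\in S$, then $P_T(\Delta)$ and $P_{T'}(\Delta)$ have the same projected feasible region.*

*(b) Suppose that this condition fails and that $S$ contains $0$, $e_i$, and $2e_i$ for all $i$. Then there is a problem with support in $S$ for which $\min P_T(\Delta)<\min P_{T'}(\Delta)$, and another for which the inequality is reversed.*

*Proof.* Part (a) follows from (3). For (b), choose $\alpha$ violating the condition, and write $w=w_\alpha$ and $w'=w'_\alpha$. Necessarily $p\ge2$. Let $m$ exceed the length of $w$ by one. Consider two properties of a tuple $Y$ of symmetric $m\times m$ matrices:

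- $B:=\operatorname{sym}w'(Y)-\operatorname{sym}w(Y)$ is nonzero.
- Only scalar matrices commute with all $Y_i$.

The first holds for some $Y$ by Lemma 2(b). The second holds when $Y_1$ is diagonal with distinct diagonal elements and all elements of $Y_2$ are one. Each therefore holds outside a proper algebraic subset. By Lemma 2(a), some $Y\in\mathcal K(\Theta^{[1]})$ has both.

For $L>0$, minimize the scalar $x$ subject to

$$xI+L\sum_i(\theta_iI-Y_i)^2-B\theta^\alpha\succeq O\qquad(\forall\theta\in\Theta).$$

By (3),

$$\min P_T(\Delta)=\sup\big\{\operatorname{tr}\big(BR^{\mathrm T}w(X)R\big)-L\eta^2\big\},\qquad\eta^2:=\sum_i\|X_iR-RY_i\|_{\mathrm F}^2,$$

where $X\in\bigcup_j\mathcal K(\Theta^{[j]})$ and $\|R\|_{\mathrm F}=1$.

The following estimates are uniform in $X$, $R$, and $L$. Since the $X_i$ are bounded, telescoping gives $w(X)R-Rw(Y)=O(\eta)$. Since they are symmetric, $R^{\mathrm T}RY_i-Y_iR^{\mathrm T}R=O(\eta)$. The second property of $Y$ then gives $R^{\mathrm T}R=I/m+O(\eta)$. The expression in braces is thus $\operatorname{tr}(Bw(Y))/m+O(\eta)-L\eta^2$, and $\eta=0$ is attained at $X=Y$, $R=I/\sqrt m$.

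Hence $\min P_T(\Delta)\to\operatorname{tr}(Bw(Y))/m$ as $L\to\infty$. The limit for $T'$ is larger by $\operatorname{tr}(B^2)/m>0$. Exchanging $T$ and $T'$ gives the second problem. □

Call an arborescence *lexicographic* if $w_\alpha=\mathbf 1^{\alpha_1}\cdots\mathbf p^{\alpha_p}$ for all its vertices, where powers denote repeated letters. The *full-size* problem of [11] corresponds to the lexicographic arborescence on the whole box $\prod_i\{0,\dots,d_i\}$ [12, Remark 6]. Proposition 3(a) therefore has the following consequence.

**Corollary 4.** *The union of the lexicographic paths to $S$, which has at most $|S|\sum_id_i+1$ vertices, gives the same projected feasible region as the full-size problem for every division.*

This is the arborescence of [12, Proposition 5]. Discarding unused monomials is thus harmless, and any loss comes from rerouting the paths.

**Remark 5.** A further lossless reduction is possible if $G$ may have nonzero blocks outside its first block row and column. Fix $k<p$ and split $\alpha=\alpha'+\alpha''$ into its first $k$ and last $p-k$ coordinates. Form an arborescence from the paths $\mathbf 1^{\alpha_1}\cdots\mathbf k^{\alpha_k}$ to $\alpha'$ and $\mathbf p^{\alpha_p}\cdots(\mathbf{k+1})^{\alpha_{k+1}}$ to $\alpha''$, for $\alpha\in S$. Starting from $G=O$, add $F_\alpha$ to block $(\alpha',\alpha'')$ and to block $(\alpha'',\alpha')$. Then (1) is condition (3) for the lexicographic words, so the projected feasible region is the full-size one.

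For $p=2$ this uses $d_1+d_2+1$ vertices, and no arborescence for $S$ has fewer. The same arrangement of coefficients is known for determinantal representations [2]. It lies outside the scheme of [12], since $V$ need not contain $S$. □

## 4. A threshold on the size of the arborescence

We return to the scheme of Section 2, with $p=2$, $\Theta=[0,1]^2$, and

$$S_d:=\{(a,d-a)\mid a=0,\dots,d\},\qquad d\ge1.$$

For a form $f(\theta)=\sum_af_a\theta_1^a\theta_2^{d-a}$, let $P$ be the minimization of $x$ subject to $\operatorname{diag}\{x-f(\theta),\,x+f(\theta)\}\succeq O$ on $\Theta$. Its value is $\|f\|:=\max_\Theta|f|$.

Let $T$ be an arborescence for $S_d$ and abbreviate $w_{(a,d-a)}$ to $w_a$. By (3), the value of $P_T(\Delta)$ is

$$\|f\|_{T,\Delta}:=\max_j\sup_{X\in\mathcal K(\Theta^{[j]})}\overline\sigma\Big(\operatorname{sym}\sum_af_aw_a(X)\Big).\tag{4}$$

The following is our main result.

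**Theorem 6.** *(a) There is an arborescence $T$ for $S_d$ with $\lfloor d^2/4\rfloor+2d+1$ vertices that gives the same projected feasible region as the full-size problem for every division. For every $J$, there is a division into $J$ subregions such that*

$$\|f\|_{T,\Delta}\le\Big(1+\frac{\pi d}J\Big)\|f\|\qquad\text{for all forms } f\text{ of degree }d.$$

*(b) There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\delta<1/4$, and let $T$ be any arborescence for $S_d$ with $|V|\le(1/4-\delta)d^2$. Draw $f$ uniformly from the forms of degree $d$ with $\|f\|\le1$. Then, with probability at least $1-C_0d\,e^{-c_0\delta^2d}$,*

$$\|f\|_{T,\Delta}\ge\frac{e^{c_0\delta^2d}}{C_0\,d^{16}\,|\Delta|^4}\qquad\text{for all divisions }\Delta\text{ simultaneously.}$$

For fixed $\delta$, the arborescences in (b) need $e^{\Omega(d)}$ subregions merely to certify $\|f\|\le2$ for such an $f$. The arborescence in (a) needs at most $\lceil\pi d\rceil$. In particular, the constant $1/4$ cannot be improved.

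The shortest arborescences lie far below the threshold. Put $t=\lfloor d/2\rfloor$. Two segments on the axes, of total length $d+1$, lead to $(t+1,0)$ and $(0,d-t)$. From these points it remains to connect translates of $S_{d-t-1}$ and $S_t$, which lie in disjoint triangles. Recursion gives an arborescence with at most $(d+1)\lceil\log_2(d+1)\rceil$ arcs. For large $d$, part (b) therefore applies to every shortest arborescence and to the output of any constant-factor approximation algorithm, such as that of [14].

We prove the theorem through four lemmas. In the rest of this section, constants implied by $O(\cdot)$ are absolute, and $b$ stands for $d-a$.

Let $N_u(w)$ be the number of occurrences of $u$ as a subsequence of $w$, not necessarily consecutive; see [9, Chapter 6] for these counts. Put $\Lambda:=N_{12}-N_{21}$. The three statistics

$$N_{121},\qquad N_{212},\qquad\Lambda^2\tag{5}$$

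are integers and are unchanged by reversal. We regard them, and $\Lambda$, as functions of $a$ by evaluating them at $w_a$. The first lemma shows that the approximate problem detects them, whatever the division is.

**Lemma 7.** *If $z$ is one of the statistics (5), then for all $f$ and $\Delta$,*

$$\Big|\sum_af_az(a)\Big|=O\big(d^{16}|\Delta|^4\big)\,\|f\|_{T,\Delta}.$$

*Proof.* We have $z=\sum_u\lambda_uN_u$, where $u$ ranges over words of length at most four and the $\lambda_u$ are absolute constants with $\lambda_u=\lambda_{u^*}$. To see this for $\Lambda^2$, expand the square as a sum over two pairs of positions and group the terms by the union of the pairs. Reversal changes the sign of both factors in each term. Define

$$g_u(\theta):=\sum_af_aN_u(w_a)\theta_1^a\theta_2^b,\qquad g:=\sum_u\lambda_ug_u=\sum_u\lambda_u\frac{g_u+g_{u^*}}2.$$

The quantity to be bounded is $|g(1,1)|$, which is at most $\|g\|$.

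Suppose that a subregion contains the disc of radius $r$ centered at $\theta$. Given $u$ of length $n\le4$, take $Y$ from Lemma 2(b) and put $X_i=\theta_i(I+tY_i)$. By Lemma 2(a), this tuple is admissible in (4) for $|t|\le r/4$. Moreover,

$$w_a(X)=\theta_1^a\theta_2^b\sum_vt^{|v|}N_v(w_a)\,v(Y),$$

where $|v|$ is the length of $v$. The $(n,0)$-element of $\operatorname{sym}\sum_af_aw_a(X)$ is thus a polynomial in $t$ of degree at most $d$, whose coefficient of $t^n$ is $(g_u(\theta)+g_{u^*}(\theta))/2$. This polynomial is bounded by $\|f\|_{T,\Delta}$ for $|t|\le r/4$. Repeated use of Markov's inequality bounds the coefficient by $(4d^2/r)^4\|f\|_{T,\Delta}$. Hence

$$|g(\theta)|=O(d^8/r^4)\,\|f\|_{T,\Delta}.\tag{6}$$

It remains to choose the disc. Take a square in $\Theta$ of side $\tau=1/(8d^2)$ that contains a maximizer of $|g|$. By Markov's inequality, $|g|\ge\|g\|/2$ on this square. Some subregion meets the square in a convex polygon of area at least $\tau^2/|\Delta|$ and perimeter at most $4\tau$. A convex polygon is covered by the rectangles erected inward on its sides with height equal to its inradius. Our polygon therefore contains a disc of radius $r=\tau/(4|\Delta|)$. Applying (6) at its center proves the lemma. □

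The second lemma uses integrality to lower the degree of a polynomial.

**Lemma 8.** *Let $d>20^5$, $k=\lfloor d/16\rfloor$, and $j\in\{3,4\}$, and let $s$ be an integer with $1\le s\le d/8$. Suppose that the integers $z(s),\dots,z(d-s)$ have modulus at most $d^j$ and satisfy $D^kz(a)=0$ for $s\le a\le d-s-k$. Then they are the values of a polynomial of degree at most $j$.*

*Proof.* They are the values of a polynomial of some degree $n<k$. Suppose $n>j$. The constant $D^nz$ is a nonzero integer. Put $\tau=\lfloor(d-2s)/n\rfloor\ge d/(2n)$. The $n$th difference with step $\tau$, taken at $s$, equals $\tau^nD^nz$ and has modulus at most $2^nd^j$. Thus $(d/(4n))^n\le d^j$. The left-hand side increases with $n$ for $n\le d/16$. It follows that $(d/20)^{j+1}\le d^j$, contrary to $d>20^5$. □

We next relate the statistics to the size of $T$. For $0\le a<d$, let $d-h_a$ be the length of the longest common prefix of $w_a$ and $w_{a+1}$.

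**Lemma 9.** *We have $|V|\ge\sum_ah_a$. For each $a$, we have $D\Lambda(a)\ge1-d$ and*

$$\big(D\Lambda(a)+d+1-2h_a\big)^2\le\big(D\Lambda(a)\big)^2+\Gamma_a,\tag{7}$$

*where $\Gamma_a:=-(d-1-2a)^2+4D(N_{212}-N_{121})(a)$.*

*Proof.* Let $y_a(t)$ be the first coordinate of the path $w_a$ after $t$ steps, and consider the gap $g(t):=y_{a+1}(t)-y_a(t)$. Two paths of $T$ that meet coincide up to the meeting point. Hence $g(t)=0$ exactly when $t\le d-h_a$. Since $g(d)=1$ and $g$ changes by at most one per step, $g(t)\ge1$ for $t>d-h_a$. Consequently $y_a(t)$ is nondecreasing in $a$, and the paths occupy $1+|\{a\mid t>d-h_a\}|$ vertices after $t$ steps. Summing over $t$ proves the first claim.

Write $h=h_a$ and put

$$\Phi:=\sum_{t=1}^dg(t),\qquad\Psi:=\sum_{t=1}^d(d-t)g(t).$$

Then $\Phi\ge h\ge1$, and

$$2\Psi\le h(h-1)+2(\Phi-h)(h-1)\le2\Phi h-h^2-\Phi.$$

Therefore

$$(\Phi-h)^2\le\Phi^2-\Phi-2\Psi.\tag{8}$$

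Let $Q(a)$ be the number of subsequences of $w_a$ of length three whose middle letter is $\mathbf 1$. With $i$ ranging over the positions of the letter $\mathbf 1$, summation by parts gives

$$
\begin{aligned}
\Lambda(a)&=\sum_i(d+1-2i)=2\sum_{t=1}^dy_a(t)-(d+1)a,\\
Q(a)&=\sum_i(i-1)(d-i)=\sum_{t=1}^d(2t-d)y_a(t)-da.
\end{aligned}
$$

Hence $D\Lambda=2\Phi-d-1\ge1-d$ and $DQ=d\Phi-2\Psi-d$. Eliminating $\Phi$ and $\Psi$ from (8) yields

$$(D\Lambda+d+1-2h)^2\le(D\Lambda)^2+4DQ-(d-1)^2.$$

Finally, $Q=\binom a3+\binom a2b-N_{121}+N_{212}$, so $DQ=a(d-1-a)+D(N_{212}-N_{121})$. Substitution gives (7). □

The constant $1/4$ appears in the last lemma.

**Lemma 10.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $s$ be an integer with $1\le s\le c_1d$. If the statistics (5) agree for $s\le a\le d-s$ with polynomials of degrees at most $3$, $3$, and $4$, respectively, then*

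$$|V|\ge\frac{d^2}4-C_1d\sqrt{sd}.$$

*Proof.* We take $c_1$ sufficiently small, which also makes $d$ large. Counting occurrences by their middle letter, and using $N_{12}+N_{21}=ab$, we obtain

$$0\le N_{121}\le\frac{a^2b}4,\qquad0\le N_{212}\le\frac{ab^2}4,\qquad0\le\Lambda^2\le a^2b^2.\tag{9}$$

Write the three polynomials in $a$ as

$$N_{121}=\mu a^2b+\rho_1,\qquad N_{212}=\nu ab^2+\rho_2,\qquad\Lambda^2=\gamma a^2b^2+\rho_3,$$

where $\mu,\nu,\gamma$ are constants and $\rho_1,\rho_2,\rho_3$ have degrees at most $2,2,3$. Divided differences with step $\lfloor d/8\rfloor$ and (9) show that $\mu,\nu,\gamma=O(1)$.

By (9), $\rho_1=O(s^2d)$ at $a=s,2s$, and $\rho_1=O(sd^2)$ at $a=d-s$. Its first and second divided differences at these nodes are thus $O(sd)$ and $O(s)$. The same holds for $\rho_2$ at the reflected nodes. At the nodes $s,2s,d-2s,d-s$ we have $\rho_3=O(s^2d^2)$, so its divided differences of orders one, two, and three are $O(sd^2)$, $O(sd)$, and $O(s)$. Newton's interpolation formula gives, on $[0,d]$,

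$$\rho_1,\rho_2=O(sd^2),\qquad D\rho_1,D\rho_2=O(sd),\qquad\rho_3=O(sd^3).\tag{10}$$

Evaluate (9) at $a=\lfloor d/2\rfloor$. It follows that $\mu$ and $\nu$ are within $O(s/d)$ of $[0,1/4]$, and that $\gamma$ is within $O(s/d)$ of $[0,1]$. Since $24\gamma=D^4(\Lambda^2)$ is an integer, either $\gamma=0$ or $1/24\le\gamma\le1$.

For $s\le a<d-s$, (10) also gives

$$\Gamma_a=-(b-a)^2+4\mu(a^2-2ab)+4\nu(b^2-2ab)+O(sd).\tag{11}$$

The main term is affine in $(\mu,\nu)$. At the four corners of $[0,1/4]^2$ it equals $-(b-a)^2$, $-b^2$, $-a^2$, and $-2ab$. Hence $\Gamma_a\le O(sd)$.

(Case 1) Suppose $\gamma=0$. For $s\le a\le d-s$, the sequence $|\Lambda|=\sqrt{\rho_3}$ is $O(d\sqrt{sd})$ and has at most three monotone pieces. The numbers $\varepsilon_a:=\big||\Lambda(a+1)|-|\Lambda(a)|\big|$, $s\le a<d-s$, therefore have sum $O(d\sqrt{sd})$.

Call $a$ a *drop* if $\Lambda(a)>0>\Lambda(a+1)$. Two consecutive indices cannot both be drops, so at least $(d-2s-1)/2$ indices in our range are not drops. For each of them, $D\Lambda(a)\ge-\varepsilon_a$, and (7) gives

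$$2h_a\ge d+1+D\Lambda(a)-|D\Lambda(a)|-O(\sqrt{sd})\ge d-2\varepsilon_a-O(\sqrt{sd}).$$

Summing over these indices proves the claim.

(Case 2) Suppose $1/24\le\gamma\le1$. By (10), the polynomial representing $\Lambda^2$ equals $d^4\chi(a/d)$, where $\chi$ has bounded coefficients and is bounded below on $[1/4,3/4]$ by a positive absolute constant. The third derivative of $d^2\sqrt{\chi(a/d)}$ is therefore $O(1/d)$ on $[d/4,3d/4]$. The third differences of $|\Lambda|$ within this interval are integers, so they vanish.

Thus $|\Lambda|$ agrees there with a quadratic polynomial $\psi$. The equality $\psi(a)^2=d^4\chi(a/d)$ is then a polynomial identity, and $\Lambda(a)=\pm\psi(a)$ for all $s\le a\le d-s$.

Write $\psi=\kappa ab+\rho_4$, with $\rho_4$ affine and $\kappa^2=\gamma$. By (9) at $a=s$ and $a=d-s$, we have $\rho_4=O(sd)$ on $[0,d]$ and $D\rho_4=O(s)$. Positivity of $\psi$ at $\lfloor d/2\rfloor$ gives $\kappa>0$. On the middle interval,

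$$\frac{ab-\psi}2=\min\{N_{12},N_{21}\}$$

is an integer sequence with second difference $\kappa-1$. Since $0<\kappa\le1$, we conclude that $\kappa=1$.

It follows that $\min\{N_{12},N_{21}\}=O(sd)$ at $a=\lfloor d/2\rfloor$. Every occurrence of $\mathbf{121}$ or $\mathbf{212}$ contains an occurrence of $\mathbf{12}$ and one of $\mathbf{21}$. Hence $N_{121}$ and $N_{212}$ are $O(sd^2)$ at this point, and (10) gives $\mu,\nu=O(s/d)$. By (11),

$$\Gamma_a=-(b-a)^2+O(sd).$$

Choose an absolute constant $C'\ge1$ such that $\psi(a)\ge d$ whenever $\min\{a,b\}\ge C's$. Within this range a drop would give $D\Lambda\le-2d$, contrary to Lemma 9. So $\Lambda$ changes sign at most once there. At every other step in this range,

$$D\Lambda=\pm D\psi=\pm(b-a)+O(s).$$

The right-hand side of (7) is then $O(sd)$, and

$$h_a\ge\frac{d-|b-a|}2-O(\sqrt{sd})=\min\{a,b\}-O(\sqrt{sd}).$$

Only $O(s)$ indices have been excluded, and $\sum_a\min\{a,b\}=\lfloor d^2/4\rfloor$. The claim follows from Lemma 9. □

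*Proof of Theorem 6.* (a) Use the path $\mathbf 1^a\mathbf 2^b$ when $a\ge d/2$ and its reverse $\mathbf 2^b\mathbf 1^a$ when $a<d/2$. Off the axes, the first family has first coordinate at least $d/2$ and the second has first coordinate less than $d/2$. The union is therefore an arborescence. It has $2d+1$ vertices on the axes and $\sum_a\min\{a,b\}=\lfloor d^2/4\rfloor$ others. By Proposition 3(a), it is equivalent to the full-size arborescence.

Divide $\Theta$ into the strips $[t_{j-1},t_j]\times[0,1]$, where $t_j=\sin^2(\pi j/(2J))$. If $X$ is admissible for the $j$th strip, the eigenvalues of $X_1$ lie in $[t_{j-1},t_j]$ and those of $X_2$ in $[0,1]$. Let $\Pi(t)$ be the spectral projection of $X_1$ for the eigenvalues greater than $t$. Applying both sides to an eigenvector of $X_1$, we see that

$$\sum_af_aX_2^bX_1^a=f(t_{j-1},X_2)+\int_{t_{j-1}}^{t_j}\frac{\partial f}{\partial\theta_1}(t,X_2)\,\Pi(t)\,\mathrm dt.$$

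By Bernstein's inequality, the largest singular value of this matrix is at most

$$\|f\|\Big(1+\int_{t_{j-1}}^{t_j}\frac{d}{\sqrt{t(1-t)}}\,\mathrm dt\Big)=\Big(1+\frac{\pi d}J\Big)\|f\|.$$

Now (4) gives the assertion.

(b) Put $c_2=\min\{c_1,\,1/(2C_1^2),\,1/4\}$, $c_0=c_2\log2$, $s=\lfloor c_2\delta^2d\rfloor$, and $k=\lfloor d/16\rfloor$. We may assume that $\delta^2d$ exceeds any given absolute constant, because otherwise the stated probability bound is negative for large $C_0$. In particular, we assume $d>20^5$ and $1\le s\le k$.

Since $C_1d\sqrt{sd}<\delta d^2$, the conclusion of Lemma 10 fails for $T$. By Lemma 8, some statistic $z$ in (5) has $D^kz(a_0)\ne0$ for some $s\le a_0\le d-s-k$. Define

$$\ell(f):=\sum_af_az(a),\qquad f^\circ(\theta):=\theta_1^{a_0}\theta_2^{d-a_0-k}(\theta_1-\theta_2)^k.$$

Then $\ell(f^\circ)=D^kz(a_0)$ is a nonzero integer. By homogeneity, $|f^\circ|$ attains its maximum where one coordinate equals one, so

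$$\|f^\circ\|\le\max_{0\le t\le1}t^s(1-t)^k\le4^{-s}.$$

The norm $\|\ell\|:=\max_{\|f\|\le1}|\ell(f)|$ is therefore at least $4^s$.

Let $\varphi$ be the density of $\ell(f)/\|\ell\|$ on $[-1,1]$. The unit ball is a symmetric convex body of dimension $d+1$. Hence $\varphi$ is even, and $\varphi^{1/d}$ is concave by Brunn's theorem on parallel sections [6]. This gives

$$\varphi(0)(1-|t|)^d\le\varphi(t)\le\varphi(0),$$

and integration of the first inequality shows that $\varphi(0)\le(d+1)/2$. Consequently, $|\ell(f)|\ge2^{-s}\|\ell\|\ge2^s$ with probability at least $1-(d+1)2^{-s}$. This event does not involve $\Delta$. Since $2^s\ge e^{c_0\delta^2d}/2$, Lemma 7 completes the proof. □

## 5. An example

The constants in Theorem 6(b) are poor, but the choice of paths already matters for a polynomial with two terms. Let

$$f(\theta)=\theta_1^n\theta_2^n(1-\theta_1),\qquad\Theta=[0,1]^2,\qquad\Delta=\{\Theta\}.$$

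Then $\|f\|=n^n/(n+1)^{n+1}<1/(en)$. Each of the paths $\mathbf 2^n\mathbf 1^{n+1}$ and $\mathbf 1^n\mathbf 2^n\mathbf 1$ is a shortest arborescence for the support. We evaluate the approximations of $\|f\|$ by (3), as in (4).

The first path gives the polynomial $(I-X_1)X_1^nX_2^n$. Its largest singular value is at most $\|f\|$, so this approximation is exact.

The second path gives $(I-X_1)X_2^nX_1^n$. Let

$$\Pi_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\Pi_2=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad X_i=I-\frac{\Pi_i}2.$$

The weights $\Pi_1/2$, $\Pi_2/2$, and $I-(\Pi_1+\Pi_2)/2$ at the vertices $(0,1)$, $(1,0)$, and $(1,1)$ show that $X\in\mathcal K(\Theta)$. The off-diagonal element of $\operatorname{sym}[(I-X_1)X_2^nX_1^n]$ is $-(1-2^{-n})/8$. The second approximation thus overestimates $\|f\|$ by a factor greater than $en(1-2^{-n})/8$, although the two SDP problems have the same size.

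## 6. Conclusion

In the sparse matrix-dilation approach, pruning the arborescence and reversing its paths cost no accuracy, whereas other rerouting can be very expensive. For binary forms of degree $d$ on the unit square, the number of vertices can be reduced to $d^2/4+O(d)$ without loss. Any further reduction by a fixed proportion makes exponentially many subregions necessary for most forms. The constructions of Corollary 4 and Remark 5 avoid this danger for every support.

The threshold has been proved only for this two-parameter family, and the factor $\delta^2$ in the exponent is not claimed to be optimal. The thresholds for other parameter regions and for more parameters remain open.
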